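# Distributed Gradient Estimation in Adaptive Networks: Minimax Rates under Mixing and Short Messages

Claude

*Autonomous unpublished manuscript*

## 1 Markov Decision Processes

Let $x(k)=(w(k),a(k))$, $k=0,1,\ldots$, be the state and action of a finite system with $n$ components, modeled as by Moallemi and Van Roy [9]. The law of $w(k)$ given the past is determined by $x(k-1)$. If $w(k)$ lies in a set $\mathbb W_i$, component $i$ independently draws $a_i(k)$ from a positive policy $\pi^i_{\theta_i}(\cdot|w(k))$, continuously differentiable in $\theta_i$. Otherwise it keeps its action. Component $j$ earns $r_j(k)=r_j(x(k))$, with $|r_j|\le R$. Write $r=\frac1n\sum_j r_j$, and let $\lambda(\theta)$ be the long term average of $r(k)$.

Throughout, $\theta$ is fixed and component $i$ wishes to estimate
$$g_i=\nabla_{\theta_i}\lambda(\theta).$$
The main theorem of [9], Theorem 5.1, gives a distributed estimator whose bias vanishes in an iterated limit, without a rate. We sharpen that statement (Theorem 4.1). Under the mixing and connectivity assumptions below, we then construct an estimator to which communication adds no asymptotic bias (Theorem 6.1), and determine the best possible mean squared error up to absolute constants (Theorem 7.1).

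**Assumption 1.1.** *There is an integer $\tau\ge1$ such that, for any two initial conditions, the laws of $x(\tau)$ are within $1/2$ in total variation.*

Such a $\tau$ exists whenever $x(k)$ is aperiodic with a single recurrent class, as in [9]. Let $\eta$ be the stationary law. If $f$ is vector valued and $\|f\|\le\sigma$, then
$$\|\mathrm E_x f(x(t))-\mathrm E_\eta f\|\le 2\sigma\,2^{-\lfloor t/\tau\rfloor}.\tag{1.1}$$

Define the score
$$\nabla_i(k)=\nabla_{\theta_i}\log\pi^i_{\theta_i}(a_i(k)|w(k))\,\mathbf 1_{\{w(k)\in\mathbb W_i\}},$$
and let $L$ bound its Euclidean norm. Let $\mathcal F_k$ be the history through time $k$, including the random draws made by the components. Then $\mathrm E[\nabla_i(k)|\mathcal F_{k-1}]=0$. The policy gradient formula (see [1] and [9, Theorem 2.1]) reads
$$g_i=\sum_{t\ge0}\varphi_t,\qquad \varphi_t=\mathrm E_\eta[\nabla_i(0)\,r(t)].$$

The letters $C,c,C_0$ denote positive absolute constants. Any other subscript on $C$ indicates a dependence. We write $\|Y\|_2=(\mathrm E\|Y\|^2)^{1/2}$.

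**Lemma 1.1.** *For $u\ge0$, $\|\sum_{t\ge u}\varphi_t\|\le4LR\sqrt\tau\,2^{-\lfloor u/\tau\rfloor}$. In particular, $\|g_i\|\le4LR\sqrt\tau$.*

*Proof.* By stationarity,
$$\sum_{t=u}^{u+\tau-1}\varphi_t=\mathrm E_\eta\Big[\big(r(\tau+u)-\lambda\big)\sum_{s=1}^{\tau}\nabla_i(s)\Big].$$
The scores are orthogonal, so their sum has expected norm at most $L\sqrt\tau$. Conditioning on $\mathcal F_\tau$ and using (1.1) bounds the right side by $2LR\sqrt\tau\,2^{-\lfloor u/\tau\rfloor}$. Add these bounds over $u,u+\tau,u+2\tau,\ldots$. □

## 2 Network Structure

Each value $x$ carries a set $\mathcal E(x)$ of directed edges. At step $k\ge1$, every component sends one $B$-bit message, computed from what it knew before that step. Component $i$ receives the message of $j$ if $(j,i)\in\mathcal E(x(k))$. Links may therefore be one-way, and may depend on the actions whose effect is being estimated. Messages do not influence the chain.

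We say that $j$ *reaches* $i$ during an interval if $j=i$, or if some path from $j$ to $i$ has its edges present at strictly increasing times in that interval.

**Assumption 2.1.** *There is an integer $D\ge1$ such that, for all $i,j$ and every initial condition, $j$ reaches $i$ during $\{1,\ldots,D\}$ with probability at least $1/2$.*

Such a $D$ exists whenever the edges present in recurrent states form a strongly connected graph. This covers the networks of [9, Section 6]. By the Markov property, the probability that $j$ fails to reach $i$ during the next $T$ steps, given the past, is at most
$$2^{-\lfloor T/D\rfloor}\le D/T.\tag{2.1}$$

A *protocol* specifies the messages and an estimate $\hat g_i$ for each component at time $K$. A component may use its own actions, scores and rewards, the messages it has received, a common clock, private and common random draws, and the numbers $n,L,R,\tau,D,B,K$. It knows neither the transition kernel nor the state. Define
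$$\mathcal R(K)=\inf_{\text{protocols}}\ \sup_{\text{systems}}\ \max_i\ \mathrm E\|\hat g_i-g_i\|^2,$$
where the supremum covers all initial laws and all $n$-component systems satisfying the bounds $L,R,\tau,D$. We will show that, for $n\ge2$, $\tau\ge6$, $D\ge3$ and $K\ge C_0(\tau+D\log2B)$,
$$\mathcal R(K)\asymp L^2R^2\,\frac{\tau}{K}\Big(\tau\log\frac K\tau+\frac DB\Big).$$

## 3 Centralized Gradient Estimation

Our benchmark is a block form of the likelihood ratio estimator of Baxter and Bartlett [1]. Fix an integer $H\ge1$ and set $h=\lfloor H/\tau\rfloor$. A *window* following time $k$ consists of five consecutive blocks $I_1,\ldots,I_5$ of $H$ steps each. The first block is idle. Define
$$Z_i=\sum_{s\in I_4}\nabla_i(s),\qquad X_j=\sum_{s\in I_4\cup I_5}r_j(s)-\sum_{s\in I_2\cup I_3}r_j(s),\qquad \bar X=\frac1n\sum_jX_j.$$
The centralized estimator is $Z_i\bar X/H$. Denote its stationary mean by $g_i^H$.

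**Lemma 3.1.** *We have $\|g_i^H-g_i\|\le4LR\sqrt\tau\,2^{-h}$. Further, for $p\ge1$,*
$$\mathrm E[\|Z_i\|^4\,|\,\mathcal F_{k+H}]\le CL^4H^2,\qquad \mathrm E[|X_j|^p\,|\,\mathcal F_{k+H}]\le C_p(R^2H\tau)^{p/2}.$$

*Proof.* A score is uncorrelated with earlier rewards, so
$$g_i^H=\frac1H\sum_{s\in I_4}\ \sum_{t=0}^{k+5H-s}\varphi_t.$$
Each upper limit is at least $H$, and Lemma 1.1 gives the first claim. The bound on $Z_i$ is Burkholder's inequality in Hilbert space.

If $H<\tau$, the last bound follows from $|X_j|\le4RH$. Suppose $H\ge\tau$. Centering $r_j$ at its stationary mean leaves $X_j$ unchanged. Consider the martingale $\mathrm E[X_j|\mathcal F_{k+H+u\tau}]$, $u=0,\ldots,\lceil4H/\tau\rceil$. By (1.1), the centered rewards not yet observed contribute at most $4R\tau$ to each of its values. It thus starts within $4R\tau$ of zero and has at most $5H/\tau$ increments, each bounded by $10R\tau$. Azuma's inequality gives
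$$\Pr\{|X_j|>4R\tau+y\mid\mathcal F_{k+H}\}\le2\exp\big(-y^2/(1000R^2H\tau)\big).$$
Integrating this tail completes the proof. □

**Lemma 3.2.** *Let $k_1,\ldots,k_M$ and $u\ge H$ be deterministic, with $k_t+u\le k_{t+1}$. Let $Y_t$ be a fixed function of $x(k_t+H),\ldots,x(k_t+u)$ and of fresh random draws. Suppose that $\mathrm E[\|Y_t\|^2\,|\,x(k_t+H)=x]\le\sigma^2$ for all $x$, and let $\mu$ be the stationary mean of $Y_t$. Then*
$$\Big\|\frac1M\sum_{t=1}^MY_t-\mu\Big\|_2\le\sigma\big(M^{-1/2}+2^{1-h}\big).$$

*Proof.* The variables $Y_t-\mathrm E[Y_t|\mathcal F_{k_t}]$ are orthogonal and have second moments at most $\sigma^2$. Applying (1.1) across the idle block gives $\|\mathrm E[Y_t|\mathcal F_{k_t}]-\mu\|\le2\sigma2^{-h}$. □

## 4 Discounted Arrival Processes

For $\alpha,\beta\in(0,1)$, the estimator of [9] is
$$\chi_i(k)=z_i^\beta(k)\,\frac1n\sum_{j=1}^n\sum_{\ell=0}^kd^\alpha_{ij}(\ell,k)\,r_j(\ell),\qquad z_i^\beta(k)=\sum_{s=0}^k\beta^{k-s}\nabla_i(s).$$
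The weights describe the arrival of rewards. They are required to satisfy the following condition, which is used only in this section.

**Assumption 4.1.** *The weight $d^\alpha_{ij}(\ell,k)=(1-\alpha)\alpha^{k-\ell}(1+e_{ij}(\ell,k))$ is $\mathcal F_k$-measurable, and its law given $\mathcal F_\ell$ depends only on $x(\ell)$. Further, $|e_{ij}(\ell,k)|\le c_\ell\gamma^{k-\ell}$ with $\mathrm E[c_\ell|\mathcal F_\ell]\le\bar c$, where $\gamma\in(0,1)$ and $\bar c$ do not depend on $\alpha$.*

Let $\nabla^{\alpha\beta}_{\theta_i}\lambda$ be the limit of the time averages of $\mathrm E\chi_i(k)$. Theorem 5.1 of [9] states that it exists, and that it tends to $g_i$ if first $\beta\uparrow1$ and then $\alpha\uparrow1$.

**Theorem 4.1.** *Under Assumptions 1.1 and 4.1, there is a constant $C'$, depending only on $L,R,\tau,\gamma,\bar c$, such that for all $\alpha,\beta\in(0,1)$,*
$$\Big\|\nabla^{\alpha\beta}_{\theta_i}\lambda-\frac{1-\alpha}{1-\alpha\beta}\,g_i\Big\|\le C'(1-\alpha).$$

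*Proof.* Write
$$\frac{\mathrm E\chi_i(k)}{1-\alpha}=\sum_{\ell\le k}\alpha^{k-\ell}\,\mathrm E[z_i^\beta(k)r(\ell)]+\frac1n\sum_j\sum_{\ell\le k}\alpha^{k-\ell}\,\mathrm E[z_i^\beta(k)e_{ij}(\ell,k)r_j(\ell)]=\textbf{(A)}+\textbf{(B)}.$$

In term **(A)**, $\mathrm E[z_i^\beta(k)r(\ell)]=\beta^{k-\ell}\mathrm E[z_i^\beta(\ell)r(\ell)]$. Hence **(A)** converges to $(1-\alpha\beta)^{-1}\sum_t\beta^t\varphi_t$. Since $1-\beta^t\le t(1-\alpha\beta)$, this limit is within $\sum_tt\|\varphi_t\|$ of $g_i/(1-\alpha\beta)$. That sum is bounded in terms of $L,R,\tau$ by (1.1).

In term **(B)**, fix $j$ and $\ell$. Scores later than $\ell$ contribute at most $(k-\ell)LR\bar c\gamma^{k-\ell}$. For the other scores, note that $\mathrm E[e_{ij}(\ell,k)r_j(\ell)|\mathcal F_\ell]$ is a function of $x(\ell)$ bounded by $R\bar c\gamma^{k-\ell}$. Scores after time zero have mean zero, so (1.1) bounds the remaining contribution by $(4\tau+1)LR\bar c\gamma^{k-\ell}$. Both bounds are summable over $k-\ell$. □

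This recovers the theorem of [9] with a rate. It also shows that the order of limits matters. If $g_i\ne0$ and $\alpha,\beta\uparrow1$, the bias vanishes exactly when $(1-\beta)/(1-\alpha)\to0$. Along $\alpha=\beta$, the limit is $g_i/2$.

Later work has concentrated on actor-critic methods. Zhang et al. [14] prove asymptotic convergence with consensus updates. Chen et al. [3] and Hairi et al. [7] give finite-time bounds for a fixed consensus matrix. Their bounds retain a critic approximation error and a consensus error that decays with the number of averaging rounds. Figura et al. [5] remove the consensus error on directed, time-varying graphs, but require a deterministic bound on latency and messages whose length in general is that bound times $n$. These papers analyze optimization, and we compare only with their gradient estimation step. We know of no earlier matching upper and lower bounds for that step over a network.

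## 5 Communication Protocol

We replace averaging by counting. Fix a scale $S>0$. At the end of a window, component $j$ creates a Poisson number of *tokens*, with mean $|X_j|/(nS)$, each bearing the sign of $X_j$. Let $\nu^+$ and $\nu^-$ be the total numbers of positive and negative tokens in the network, and let $\nu=\nu^++\nu^-$.

**Lemma 5.1.** *The mean of $\nu^+-\nu^-$ given the trajectory is $\bar X/S$. If $\kappa\ge1$ and $S\ge R\sqrt{H\tau}/\kappa$, then*
$$\mathrm E[\nu|\mathcal F_{k+H}]\le C_\kappa,\qquad \mathrm E[\|Z_i\|^2\nu^{14}|\mathcal F_{k+H}]\le C_\kappa L^2H.$$

*Proof.* The first claim holds by construction. Given the trajectory, $\nu$ is Poisson with mean $\frac1n\sum_j|X_j|/S$. By Jensen's inequality and Lemma 3.1, each conditional moment of this mean, and hence of $\nu$, is bounded in terms of $\kappa$ and its order. Apply the Cauchy–Schwarz inequality and the bound on $Z_i$. □

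Tokens are counted by *queries*. In a query, some components raise a flag, and component $i$ obtains a yes-or-no answer to whether any flag was raised. The answer may be a false no, but never a false yes. Section 6 implements queries over the network.

Counting proceeds in stages $l=0,1,\ldots$, each consisting of six trials. In a trial of stage $l$, there are $2^l$ slots for each sign, and every token picks a slot of its sign uniformly and independently. One query is made for each slot, with flags raised by the owners of the tokens in it. Component $i$ counts the affirmative answers for each sign. It sets
$$F_l=\max_{\text{six trials}}(\text{positive count})-\max_{\text{six trials}}(\text{negative count}),\qquad\Delta_l=F_l-F_{l-1},$$
with $F_{-1}=0$. Stage $l$ uses $12\cdot2^l$ queries.

Counting occupied slots is the idea behind [13], and flag-only communication is the beeping model of [4]. Sums were computed by spreading randomized, duplicate-insensitive summaries in [10] and [2].

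Let $\mathcal G$ be a $\sigma$-field that determines every component's tokens and is independent of the slot choices. Call the queries *$\kappa$-reliable* if a false no in stage $l$ has probability at most $\kappa2^{-l}$, given $\mathcal G$, the slot choices so far, and all earlier answers.

**Lemma 5.2.** *If the queries are $\kappa$-reliable, with $\kappa\ge1$, then*
$$\mathrm E[(F_l-\nu^++\nu^-)^2|\mathcal G]\le4\kappa^6\nu^{14}64^{-l},\qquad \mathrm E[\Delta_l^2|\mathcal G]\le C\kappa^6\nu^{14}64^{-l}.$$

*Proof.* No count exceeds the corresponding number of tokens. Hence $|F_l|\le\nu$, and $F_l=\nu^+-\nu^-$ as soon as one trial gets both counts right. A trial can fail only if two tokens share a slot or an occupied slot yields a false no. Given the earlier trials, this has probability at most
$$\binom\nu22^{-l}+\nu\kappa2^{-l}\le\kappa\nu^22^{-l}.$$
All six trials thus fail with probability at most $\kappa^6\nu^{12}64^{-l}$, and the error is then at most $2\nu$. This proves the first bound. The second follows from the triangle inequality for $l\ge1$, and from $|\Delta_0|\le\nu$. □

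## 6 Distributed Gradient Estimation

A *flood* uses one bit of each message over an interval. Every component transmits its flag, and raises it upon receiving a raised flag. At the end, the flag of $i$ is raised exactly when some initially flagged component has reached $i$.

We will run the expensive stages rarely and weight them up. This is the debiasing device of Rhee and Glynn [11]. Allocations of levels with reduced randomness are studied in [12], and [15] uses the device to remove compression bias.

### 6.1 One-Bit Messages

Fix an integer $T\ge1$. A query of stage $l$ is a flood of $2^lT$ steps. Time is divided into frames $t=1,2,\ldots$. Frame $t$ consists of a window followed by stages $0,\ldots,l_t$, where $l_t$ is the largest $l$ such that $32^l$ divides $t$. If $N$ frames are complete at time $K$, set
$$\hat g_i(K)=\frac1N\sum_{t=1}^N\frac SH\,Z_i(t)\sum_{l=0}^{l_t}32^l\Delta_l(t).\tag{6.1}$$
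The schedule is deterministic, and the first $N$ frames take at most
$$5HN+\sum_l\lfloor N/32^l\rfloor\,12\cdot4^lT\le N(5H+14T)\tag{6.2}$$
steps. The protocol uses no identifiers and no common randomness. A component stores two vectors and a fixed number of scalars, since its slot choices can be generated one slot at a time by binomial thinning.

**Theorem 6.1.** *Let Assumptions 1.1 and 2.1 hold.*

1. *For every choice of $H$, $S$ and $T$,*
$$\lim_{K\to\infty}\mathrm E\,\hat g_i(K)=g_i^H.$$
*The asymptotic bias is therefore at most $4LR\sqrt\tau\,2^{-\lfloor H/\tau\rfloor}$, whatever the value of $D$.*

2. *If $S=R\sqrt{H\tau}$, $T\ge D$ and $K\ge5H+14T$, then*
$$\mathrm E\|\hat g_i(K)-g_i\|^2\le CL^2R^2\tau\Big(\frac{H+T}K+4^{-\lfloor H/\tau\rfloor}\Big).$$

*Proof.* Let $\kappa=\max\{1,\,D/T,\,R\sqrt{H\tau}/S\}$. By (2.1), the queries are $\kappa$-reliable, with $\mathcal G$ the history at the end of the window. Let frame $t$ follow time $k_t$, and for $l\le l_t$ define
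$$Y_l(t)=\frac SH\,Z_i(t)\Delta_l(t).$$
Lemmas 5.1 and 5.2 give
$$\mathrm E[\|Y_l(t)\|^2|\mathcal F_{k_t+H}]\le\sigma^264^{-l},\qquad\sigma^2=C_\kappa L^2S^2/H.$$

Stages $0,\ldots,l$ occupy the same positions in every frame that contains them. Thus $Y_l(t)$ is one fixed function of the shifted trajectory and fresh draws, even though the links depend on the actions. Let $\mu_l$ be its stationary mean, so that $\|\mu_l\|\le\sigma8^{-l}$. Telescoping, and then using Lemmas 5.2 and 5.1, we obtain
$$\sum_{l\ge0}\mu_l=\lim_{l\to\infty}\frac SH\,\mathrm E_\eta[Z_iF_l]=\frac SH\,\mathrm E_\eta[Z_i(\nu^+-\nu^-)]=g_i^H.\tag{6.3}$$

Let $N_l=\lfloor N/32^l\rfloor$ and $\rho_l=32^lN_l/N\in[0,1]$. Let $\bar Y_l$ be the average of $Y_l(t)$ over the $N_l$ frames that contain stage $l$, or zero if there are none. Then $\hat g_i(K)=\sum_l\rho_l\bar Y_l$. For each $l$, as $K\to\infty$, we have $\rho_l\to1$, and $\mathrm E\bar Y_l\to\mu_l$ by (1.1). Since $\|\mathrm E\bar Y_l\|\le\sigma8^{-l}$, dominated convergence, (6.3) and Lemma 3.1 prove the first claim.

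For the second claim, $\kappa=1$ and $\sigma^2=CL^2R^2\tau$. Write
$$\hat g_i(K)-g_i^H=\sum_l\rho_l(\bar Y_l-\mu_l)-\sum_l(1-\rho_l)\mu_l=\textbf{(A)}-\textbf{(B)}.$$
When $N_l\ge1$, we have $\rho_lN_l^{-1/2}\le(32^l/N)^{1/2}$. Lemma 3.2 then gives
$$\|\textbf{(A)}\|_2\le\sigma\sum_l8^{-l}\big((32^l/N)^{1/2}+2^{1-h}\big)\le C\sigma(N^{-1/2}+2^{-h}),$$
because $\sqrt{32}<8$. Likewise, $1-\rho_l\le\min\{1,32^l/N\}\le(32^l/N)^{1/2}$, so $\|\textbf{(B)}\|\le C\sigma N^{-1/2}$. By (6.2), $N\ge cK/(H+T)$. Adding the bias from Lemma 3.1 completes the proof. □

The first part removes the limit in $\alpha$ altogether. In the second, take $T=D$ and
$$H=\tau\lceil\log_2(K/\tau)\rceil.\tag{6.4}$$
For $K\ge C_0(\tau+D)$, the error is then at most $CL^2R^2\tau(\tau\log(K/\tau)+D)/K$. No logarithm multiplies $D$, as it would if every flood were run until failure became negligible.

### 6.2 Longer Messages

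Running $B$ copies of the protocol side by side need not divide the variance by $B$, because a single outage affects all copies. We avoid this by scattering the floods over time. This version uses common randomness, and memory that grows with $K$.

Take $H$ from (6.4) and $S=R\sqrt{H\tau}$, and set
$$J=\lfloor K/(2D)\rfloor,\qquad Q=JB,\qquad M=\min\{\lfloor K/(10H)\rfloor,\lfloor Q/224\rfloor\}.$$
The first $5HM$ steps form $M$ windows. The last $JD$ steps form $J$ periods of length $D$. A *cell* is a period together with a bit position, and each of the $Q$ cells can carry one flood.

The components draw in common a uniform ordering of the cells, and independent levels $l_1,\ldots,l_M$ with $\Pr\{l_t\ge l\}=32^{-l}$. List the queries of stages $0,\ldots,l_t$ of window $t$, for $t=1,\ldots,M$. Each query of stage $l$ is given the next $2^l$ cells in the ordering, and its answer is yes if a flag arrives in any of them. Initial flags never depend on answers, so the cells can be executed in chronological order.

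If more than $Q/8$ cells are needed, every component outputs zero. Otherwise, $\hat g_i$ is the projection of
$$\tilde g_i=\frac1M\sum_{t=1}^M\frac SH\,Z_i(t)W(t),\qquad W(t)=\sum_{l=0}^{l_t}32^l\Delta_l(t),$$
onto the ball of radius $4LR\sqrt\tau$ about the origin.

**Theorem 6.2.** *Under Assumptions 1.1 and 2.1, if $K\ge C_0(\tau+D\log2B)$, then*
$$\mathrm E\|\hat g_i-g_i\|^2\le CL^2R^2\,\frac\tau K\Big(\tau\log\frac K\tau+\frac DB\Big).$$

*Proof.* For $C_0$ large enough, $M\ge1$, $1/M\le C(H+D/B)/K$ and $J\ge32\log B$. We first bound two exceptional events.

The number of cells needed by one window has mean at most $12\sum_l8^{-l}\le14$. It is at most $16\cdot4^{l_t}$, so its second moment is at most $512$. Since $Q/8\ge28M$, Chebyshev's inequality shows that more than $Q/8$ cells are needed with probability at most $3/M$.

Call a period, and each of its cells, *good for $j$* if $j$ reaches $i$ during it. Given the past, a period is good with probability at least $1/2$. Let $\mathcal A$ be the event that some token owner has fewer than $J/4$ good periods. The owners are determined before the first period, and their expected number is at most $CM$ by Lemma 5.1. The Azuma–Hoeffding inequality gives
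$$\Pr(\mathcal A)\le CMe^{-J/8}\le\frac CM\,B^2J^2e^{-J/8}\le\frac CM.$$

Now modify the procedure, for the analysis only. Once a query would take the number of cells used above $Q/8$, that query and all later ones are answered correctly without using cells. This changes nothing outside the first exceptional event. In the rest of the proof, $W(t)$ and $\tilde g_i$ refer to the modified procedure.

Condition on the whole trajectory and all token counts, and suppose that $\mathcal A$ does not occur. Reveal the ordering one cell at a time. Each new cell is uniform among those unused, of which at least $Q/4-Q/8$ are good for any given owner. A query of stage $l$ therefore gives a false no with conditional probability at most $(7/8)^{2^l}\le8\cdot2^{-l}$. Thus the queries are $8$-reliable.

Condition also on the draws used for windows before $t$, and write $\mathrm E'$ for the resulting expectation. The level $l_t$ is independent of the values that $\Delta_0(t),\Delta_1(t),\ldots$ would take if all stages were run. Lemma 5.2 gives
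$$(\mathrm E'W(t)^2)^{1/2}\le\sum_l32^{l/2}(\mathrm E'\Delta_l(t)^2)^{1/2}\le C\nu(t)^7,$$
$$\mathrm E'W(t)=\sum_l\mathrm E'\Delta_l(t)=\nu^+(t)-\nu^-(t).$$
Set $Y_t=(S/H)Z_i(t)(\nu^+(t)-\nu^-(t))$, and write
$$\tilde g_i-g_i=\frac1M\sum_t\Big(\frac SHZ_i(t)W(t)-Y_t\Big)+\Big(\frac1M\sum_tY_t-g_i\Big)=\textbf{(A)}+\textbf{(B)}.$$
On $\mathcal A^c$, the summands of **(A)** are martingale differences. Lemma 5.1 therefore gives $\mathrm E[\|\textbf{(A)}\|^2\mathbf 1_{\mathcal A^c}]\le CL^2R^2\tau/M$. The stationary mean of $Y_t$ is $g_i^H$, so Lemmas 3.1, 3.2 and 5.1 give $\mathrm E\|\textbf{(B)}\|^2\le CL^2R^2\tau(1/M+4^{-h})$.

By Lemma 1.1, projection cannot increase the error, and the error on the exceptional events is at most $8LR\sqrt\tau$. Finally, $4^{-h}\le\tau/K$. Combining these bounds proves the result. □

## 7 Minimax Analysis

In this section, $n\ge2$, $\tau\ge6$ and $D\ge3$. Rescaling the rewards and $\theta$ allows us to take $L=R=1$.

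### 7.1 A Family of Systems

Both lower bounds use one family, indexed by an integer $q\ge1$ and a number $\epsilon\in[0,2^{-q}]$. Hidden memory of past actions is also the source of the off-policy lower bounds of Hu and Wager [8].

Let $m=\lfloor\tau/6\rfloor$. Only component 1 has a choice of action. At every step, it draws $a(k)=\pm1$ with probability proportional to $e^{\theta a}$. We estimate the gradient at $\theta=0$, where the score is $a(k)$.

Epoch 1 begins at time zero, and each later step begins a new epoch independently with probability $1/m$. Let $U_b$ be the majority of the first $m$ actions of epoch $b$, or of all its actions if it is shorter. Ties are decided by the first action. At $\theta=0$, given the epoch boundaries, the $U_b$ are independent uniform signs.

A hidden register holds a sign $u$ and an age $A\in\{1,\ldots,q+1\}$, with $A=q+1$ initially. At the end of epoch $b$, a fair coin is tossed. On heads, the register becomes $(U_b,1)$. On tails, its age increases by one, up to $q+1$. A sign $V_{b+1}$ is then drawn with mean
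$$f_b=\epsilon\,2^Au\,\mathbf 1_{\{A\le q\}}.$$
Set $V_1=1$. Components $2,\ldots,n$ earn $V_b$ throughout epoch $b$, and component 1 earns nothing. Averaging over the coins gives
$$\mathrm E[f_b\mid\text{actions, boundaries}]=\epsilon\sum_{A=1}^{\min(q,b)}U_{b+1-A}.\tag{7.1}$$

All edges among components $2,\ldots,n$ are always present. The two edges between 1 and 2 are present together, independently at each step, with probability $3/D$.

**Lemma 7.1.** *These systems satisfy Assumptions 1.1 and 2.1. Further, $g_1=0$ if $\epsilon=0$, and $g_1\ge\epsilon q\sqrt m/10$ in general.*

*Proof.* The state consists of the register, the current $V_b$, the link indicator, and the finite data needed to compute the current majority. Drive two copies with the same random draws. They agree once a new epoch has begun and a later boundary has produced heads. The expected time for this is $m+2m$, so Markov's inequality gives Assumption 1.1.

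Every component reaches every other if the link is present at some time in $\{2,\ldots,D-1\}$. This fails with probability $(1-3/D)^{D-2}\le e^{-1}$, which gives Assumption 2.1.

The sign $V_b$ is independent of the length of epoch $b$. By (7.1) and the law of large numbers for finitely dependent sequences,
$$\lambda(\theta)=\frac{n-1}n\,\epsilon q\,\mathrm E_\theta U_1.$$
Let $\Sigma$ be the sum of the actions that determine $U_1$. The derivative of $\mathrm E_\theta U_1$ at zero is $\mathrm E[U_1\Sigma]=\mathrm E|\Sigma|$. An epoch lasts at least $m$ steps with probability at least $1/e$. By Hölder's inequality with the second and fourth moments, a sum of $m$ uniform signs has mean absolute value at least $\sqrt{m/3}$. The claim follows since $2e\sqrt3<10$. □

We compare parameter $\epsilon$ with parameter $0$. Suppose the two laws of the observations of component 1 have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, they are within $1/2$ in total variation, so every test errs with probability at least $1/4$ under one of them. Choosing the gradient nearer to $\hat g_1$ is such a test. Hence
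$$\mathcal R(K)\ge\frac1{16}\Big(\frac{\epsilon q\sqrt m}{10}\Big)^2.\tag{7.2}$$

### 7.2 Lower Bounds

The next lemma is due to Hadar, Liu, Polyanskiy and Shayevitz. It is inequality (10) of [6], a consequence of their Theorems 4 and 5, with the mutual information bounded by the length of the transcript.

**Lemma 7.2.** *Two parties hold, respectively, the first coordinates $U$ and the second coordinates $V$ of finitely many independent pairs of uniform signs with correlation $\epsilon$. If they run an interactive protocol whose transcript $\Pi$ has $k$ bits, then*
$$\mathrm{KL}(P^\epsilon_{U,\Pi}\,\|\,P^0_{U,\Pi})\le\epsilon^2k.$$

**Lemma 7.3.** *If $K\ge D$, then $\mathcal R(K)\ge c\,\tau D/(BK)$.*

*Proof.* Take $q=1$ and $\epsilon^2=D/(12BK)$. Condition on the epoch boundaries, the link indicators, all random draws of the protocol, and the products $a(s)U_b$ for $s$ in epoch $b$. The law of these variables does not depend on $\epsilon$.

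Reversing all actions in an epoch reverses $U_b$ and preserves the products. Hence, after conditioning, the pairs $(U_b,V_{b+1})$ are independent pairs of uniform signs with correlation $\epsilon$, and $U$ determines the actions.

Regard component 1 as one party and all other components as the second. They exchange $2B$ bits each time the link is present, and the observations of component 1 are a function of $U$ and the transcript. By Lemma 7.2 and the chain rule, the divergence is at most
$$\epsilon^2\cdot2B\cdot\frac{3K}D=\frac12.$$
Apply (7.2), with $m\ge\tau/12$. □

**Lemma 7.4.** *If $K\ge6\tau$, then $\mathcal R(K)\ge c\,\tau^2\log(K/\tau)/K$. This holds even for an observer who sees all actions and rewards.*

*Proof.* Let $q$ be the largest integer with $8q^34^q\le K/m$. Since $K/m\ge36$, we have $q\ge1$ and $q\ge c\log(K/\tau)$. Set $\epsilon^2=m/(8qK)$, so that
$$\delta=\epsilon2^q\le\frac1{8q^2}.$$

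Reveal all boundaries, actions, links and protocol draws. Their law does not depend on $\epsilon$. Let $\bar f_b$ be the conditional mean of $V_{b+1}$ given these data and $V_1,\ldots,V_b$. When $\epsilon=0$, the signs $V_2,V_3,\ldots$ are independent and uniform. The divergence contributed by $V_{b+1}$ is therefore at most $\mathrm E\bar f_b^2$.

Given the revealed data, $f_b$ depends only on the last $q$ register coins. The likelihood of $V_2,\ldots,V_b$ given all the coins is proportional to
$$\prod_{b'<b}(1+V_{b'+1}f_{b'}).$$
Fewer than $q$ factors involve the last $q$ coins, and each lies in $[1-\delta,1+\delta]$. The posterior density of those coins with respect to their prior thus lies in $[\rho^{-1},\rho]$, where
$$\rho=\Big(\frac{1+\delta}{1-\delta}\Big)^q\le e^{3\delta q}\le1+\frac1q.$$
The prior mean of $|f_b|$ is at most $\epsilon q$. It follows that $\bar f_b$ is within $\epsilon$ of the sum in (7.1), and so
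$$\mathrm E[\bar f_b^2\mid\text{boundaries}]\le\epsilon^2(\sqrt q+1)^2\le4\epsilon^2q.$$
On average, $K/m$ new epochs begin by time $K$. The total divergence is at most $4\epsilon^2qK/m=1/2$, and (7.2) gives $\mathcal R(K)\ge c\,qm^2/K$. □

### 7.3 The Minimax Rate

**Theorem 7.1.** *There are absolute constants $c,C,C_0>0$ such that, for the protocols and systems of Section 2 with $L,R>0$, $n\ge2$, $\tau\ge6$, $D\ge3$, $B\ge1$ and $K\ge C_0(\tau+D\log2B)$,*
$$c\,L^2R^2\,\frac\tau K\Big(\tau\log\frac K\tau+\frac DB\Big)\le\mathcal R(K)\le C\,L^2R^2\,\frac\tau K\Big(\tau\log\frac K\tau+\frac DB\Big).$$
*For $B=1$, the upper bound is attained by (6.1), which uses no common randomness and stores two vectors and a fixed number of scalars at each component.*

*Proof.* The upper bound is Theorem 6.2. For $B=1$, it also follows from Theorem 6.1, with $T=D$ and $H$ as in (6.4). The lower bound is the average of the bounds in Lemmas 7.3 and 7.4, after restoring the scales $L$ and $R$. □

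The first term is the error of a centralized observer of actions and rewards. The second, $L^2R^2\tau D/(BK)$, is the cost of the network. Decentralization thus costs only a constant factor exactly when $D/B=O(\tau\log(K/\tau))$. The number of components, the size of the state space and the dimension of $\theta_i$ do not appear explicitly, and neither does the spectral gap of any averaging scheme.

The lower bound is a worst case over networks with a given $D$, and particular networks may allow smaller errors. Like Theorem 5.1 of [9], all of these results hold $\theta$ fixed. We have not analyzed the iteration in which $\theta$ is updated.
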